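\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\half}{\tfrac12\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\osc}{osc}

\title{\bf Bandit Regret with the Best Possible Continuous Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi and Shamir proposed helping a nonstochastic bandit learner by revealing an anchor after each round, such as the smallest loss. We study how far this idea can go if an anchor may be any fixed continuous function of the loss vector, observed exactly. With $K$ arms and effective range $\epsilon$, fewer than $K/36$ anchors still leave regret $\Omega(\epsilon\sqrt{KT})$. For losses which are smooth on a connected graph, no single anchor improves on the rate given by the algebraic connectivity. The median loss attains this rate up to a logarithmic factor, while the smallest loss can miss it by a factor of $\sqrt K$. With $m$ anchors, the best rate is governed by the resistance diameter and the Laplacian eigenvalues of index $\Theta(m)$. The lower bounds rest on a topological argument which produces a hard bandit instance inside a level set of an arbitrary continuous map.
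\end{abstract}

\section{Introduction}

When the arms of a bandit have similar losses within each round, one would like the regret to be correspondingly small. With full information this comes for free \cite{CMS}. With bandit feedback it does not, because a common fluctuation of all the losses can hide their differences \cite{GL}. Cesa-Bianchi and Shamir \cite{CS} suggested two remedies. The first gives the learner an interval containing each loss. The second reveals an \emph{anchor} at the end of each round: the loss of some arm, selected independently of the learner's randomness.

For loss vectors with $\ell_t^\top L\ell_t\le C^2$, where $L$ is a graph Laplacian, they claimed regret of order $C\sqrt{T\log K/\lambda_2(L)}$ when the anchor is the smallest loss. An erratum withdraws this claim, retains a lower bound for a family of ``octopus'' graphs, and asks whether the upper bound holds in some similar setting.

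In this paper, we ask what the \emph{best} anchors can achieve. We let the learner fix any $m$ continuous functions of the loss vector, and observe their exact values after each round, along with her own loss. This covers losses of fixed arms, order statistics, averages over clusters, linear sketches and continuous neural encoders. The usual lower bound constructions do not survive such feedback. For instance, the single number $\sum_i2^{-i}\ell_t(i)$ reveals a binary loss vector completely.

Our first result is that when all losses lie in an interval of width $2\epsilon$, the regret remains $\Omega(\epsilon\sqrt{KT})$ for every choice of $m<K/36$ anchors and every $T\ge K$. Thus a linear number of arbitrary continuous statistics improves the minimax regret by at most a constant factor, although $K$ of them give full information.

Our second result concerns smooth losses. On \emph{every} connected graph, \emph{every} continuous anchor leaves regret $\Omega(C\sqrt{T/\lambda_2})$. The median loss, which is an anchor in the original sense, matches this up to $\sqrt{\log K}$. So the withdrawn rate can be restored, and no continuous anchor improves on it beyond the logarithm. For $m$ anchors, we show that the first $m$ Fourier coefficients on the graph are optimal, up to logarithmic factors and a constant factor in $m$. The results for graphs hold once $T$ exceeds a polynomial in $K$, which we have not optimized and which does not depend on the anchors.

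Sec.~\ref{sec:setting} defines the model. Sec.~\ref{sec:rough} presents the general lower bound and applies it to losses in known intervals, and Sec.~\ref{sec:smooth} treats smooth losses. The proofs are in the appendices.

\section{Setting and notation}\label{sec:setting}

A game is specified by a class $\Lcal\subseteq[0,1]^K$, with $K\ge2$, and a continuous \emph{anchor map} $a:\Lcal\to\reals^m$, with $m\ge1$. Both are known to both players. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\Lcal$. In round $t$ the learner picks an arm $I_t$, possibly at random, and then observes $\ell_t(I_t)$ and $a(\ell_t)$. We write
\[
\Rcal_T(\Lcal,a)=\inf_{\text{learner}}\ \sup_{\ell_1,\dots,\ell_T\in\Lcal}
\left(\E\sum_{t=1}^T\ell_t(I_t)-\min_i\sum_{t=1}^T\ell_t(i)\right),
\qquad
\Rcal^{(m)}_T(\Lcal)=\inf_a\Rcal_T(\Lcal,a),
\]
where the last infimum is over all continuous $a:\Lcal\to\reals^m$. No modulus of continuity is assumed.

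The norm $\norm{\cdot}$ is Euclidean, $e_j$ is a coordinate vector, and $\bone$ is the all-ones vector. A product of two vectors is taken entrywise. For a vector or function $x$, we let $\osc x=\max x-\min x$. The letters $c,c'$ denote positive universal constants, which may change from line to line.

\section{Losses in known intervals}\label{sec:rough}

We first state a lower bound for any class which allows many groups of arms to fluctuate independently. Let $S_1,\dots,S_n$ be disjoint nonempty sets of arms, called \emph{blocks}. Let $S$ be their union and $s=\max_b|S_b|$. For an integer $N\ge1$, let $X_b\subseteq[0,1]^{S_b}$ be the convex hull of the points
\[
\bone,\qquad \frac kN\bone,\qquad \frac kN\bone+\frac1Ne_j
\qquad(k=0,\dots,N-1,\ \ j\in S_b).
\]
So the arms of a block move together, apart from small individual steps. Put $X=X_1\times\dots\times X_n$, and extend each $z\in X$ by zero outside $S$.

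\begin{theorem}\label{thm:main}
Suppose that some arm lies outside $S$. Let $\sigma\in\reals^K$ be positive on $S$ and zero elsewhere, with the same norm on every block, and assume that $\half\pm\sigma z\in\Lcal$ for all $z\in X$. If $n\ge36m$ and $T\ge K(sN)^2$, then
\[
\Rcal_T^{(m)}(\Lcal)\ge2^{-14}\norm\sigma\sqrt T.
\]
\end{theorem}

The proof shows that if no level set of $a$ carries a hard instance, then the losses satisfy many approximate identities of the form $\sum_jf_j(z_j)=\text{const}$ on each level set. We then find two points of one level set such that no block contributes less to the sum at the first point than at the second, while many blocks contribute noticeably more. This contradicts the identity.

Taking $K-1$ singleton blocks and $N=1$ gives our first result.

\begin{corollary}\label{cor:cube}
Let $\Lcal=[\frac12-\epsilon,\frac12+\epsilon]^K$ with $0<\epsilon\le\frac12$. If $m<K/36$ and $T\ge K$, then
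\[
\Rcal_T^{(m)}(\Lcal)\ge2^{-14}\epsilon\sqrt{(K-1)T}.
\]
\end{corollary}

Regret $\Ocal(\epsilon\sqrt{KT})$ is achievable here with no anchors at all \cite{AB}. The lower bound also applies to the larger class of all loss vectors with effective range at most $2\epsilon$. For intervals of different widths, we get the following.

\begin{corollary}\label{cor:box}
Let $\Lcal=\prod_i[\frac12-\epsilon(i),\frac12+\epsilon(i)]$ with $\frac12\ge\epsilon(1)\ge\dots\ge\epsilon(K)>0$. For all $m$ and all $T\ge K^3$,
\[
\Rcal_T^{(m)}(\Lcal)\ge c\sqrt{T\Big(\epsilon(1)^2+\sum_{i>36m}\epsilon(i)^2\Big)}.
\]
\end{corollary}

\subsection{Related work}

Without anchors, these two corollaries correspond to the lower bound of Auer et al.~\cite{ACFS} and its extension to unequal intervals in \cite{CS}. The closest result we know for general feedback is due to Shamir \cite{Sh}: extracting $b$ bits from each loss vector leaves regret $\Omega(\sqrt{KT/b})$ for large $T$. That model lets the learner choose the extraction rule, but it does not cover exact real numbers, and the bound decays with $b$. If the learner privately chooses $m$ arms to observe in each round, the minimax regret is $\sqrt{KT/m}$ up to logarithmic factors \cite{SBCA}. Such learner-chosen observations also make it possible to exploit a small effective range \cite{TS} or a similarity tree \cite{ERCMG}. Corollary~\ref{cor:cube} shows that no fixed continuous map with $m<K/36$ reproduces the $\sqrt m$ gain.

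Lower bounds for continuous measurements are classical in approximation theory \cite{DHM}. There, the Borsuk--Ulam theorem supplies two distant vectors with the same measurements. Two vectors are not enough for us, since one pull can tell them apart. Continuous measurements can also be very powerful: Krieg, Novak and Ullrich \cite{KNU} show that $\lceil\log_2K\rceil+1$ of them recover a vector of $\reals^K$ to any precision, if each may be chosen after seeing the previous values. Hence Corollary~\ref{cor:cube} fails for anchors chosen adaptively within a round. It also fails without continuity, as one real number can then encode $\ell_t$.

Our proof uses the staggered grids of Kolmogorov \cite{Ko} and Ostrand \cite{Os}, and the homotopy proof of the Borsuk--Ulam theorem \cite{Ma}. Minimax duality between loss estimators and hard distributions is a known theme in partial monitoring (e.g., \cite{LG}).

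\subsection{Upper bound}

To see how tight these bounds are, we adapt the hybrid regularizer of Bubeck, Cohen and Li \cite{BCL} to the case where the anchors provide an approximation of the loss vector.

\begin{theorem}\label{thm:upper}
Suppose that from $a(\ell)$ one can compute a vector $q$ with $\osc q\le r$, $\norm{\ell-q}_\infty\le r$ and $\norm{\ell-q}\le B$, for every $\ell\in\Lcal$. Then
\[
\Rcal_T(\Lcal,a)\le\sqrt{8(r^2+B^2)T\log K}+4rK\log T+3r.
\]
\end{theorem}

The last two terms are $\Ocal(r\sqrt T)$ when $T\ge K^3$. In Corollary~\ref{cor:box}, reveal the losses of the $m$ widest arms and set $q(i)=\frac12$ for the others. The regret is then of order $\sqrt{T\log K\,(\epsilon(1)^2+\sum_{i>m}\epsilon(i)^2)}$. So up to a factor $\Ocal(\sqrt{\log K})$, no $m$ continuous anchors are more useful than the losses of the $36m$ widest arms.

\section{Smooth losses}\label{sec:smooth}

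Fix a simple connected graph on the arms, with Laplacian $L$ and eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_K$. We set $1/\lambda_k=0$ for $k>K$. Let $\Ecal(x)=x^\top Lx$ be the \emph{energy} of $x$, and let
\[
R=\max_{x:\,\Ecal(x)=1}(\osc x)^2,\qquad
\Lcal_C=\{\ell\in[0,1]^K:\Ecal(\ell)\le C^2\}.
\]
The number $R$ is the largest effective resistance between two nodes, and it satisfies $R\le K$ and $1/K\le R\lambda_2\le2$. Throughout this section we assume $0<C\sqrt R\le1$. This says that smoothness alone keeps the effective range at most $1$.

\begin{theorem}\label{thm:one}
Let $T\ge K^{14}$. Every continuous $a:\Lcal_C\to\reals$ satisfies
\[
\Rcal_T(\Lcal_C,a)\ge c\,C\sqrt{T/\lambda_2}.
\]
If $a(\ell)$ is the $\lceil K/2\rceil$-th smallest entry of $\ell$, then $\Rcal_T(\Lcal_C,a)\le c'C\sqrt{T\log K/\lambda_2}$.
\end{theorem}

The lower bound uses the two sign classes of an eigenvector for $\lambda_2$. Whatever the anchor, the adversary can use one class to hold it constant while running a hard instance on the other. The upper bound is the easy half. It follows from the inequality $\norm{\ell-a(\ell)\bone}^2\le2\Ecal(\ell)/\lambda_2$, which holds for the median.

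\begin{remark}
The median also answers the question in the erratum of \cite{CS} for changing, unknown graphs. By \cite[Theorem 1]{BCL}, losses in $[-1,1]^K$ whose squared norms sum to at most a known $V$ allow regret $10\sqrt{V\log K}+20K\log T$. After subtracting the median, we can take $V=2\sum_tC_t^2/\lambda_2(L_t)$.
\end{remark}

With the anchor originally proposed, the graph helps only through the effective range $C\sqrt R$.

\begin{theorem}\label{thm:min}
If $a(\ell)=\min_i\ell(i)$ and $T\ge K^5$, then $\Rcal_T(\Lcal_C,a)=\Theta(C\sqrt{RKT})$.
\end{theorem}

For example, a star with $K\ge3$ nodes has $R=2$ and $\lambda_2=1$. The smallest loss then gives regret of order $C\sqrt{KT}$, and the median gives $\Ocal(C\sqrt{T\log K})$.

\subsection{Multiple anchors}

Further anchors allow the learner to move up the spectrum, until she reaches the full information rate.

\begin{theorem}\label{thm:many}
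There is a universal integer $c_0$ such that for all $m\ge1$ and $T\ge K^5$,
\[
c\,C\sqrt{T\Big(R+\frac1{\lambda_{c_0m}\log(2m)}\Big)}
\ \le\ \Rcal_T^{(m)}(\Lcal_C)\ \le\
c'C\sqrt{T\log K\Big(R+\frac1{\lambda_{m+1}}\Big)}.
\]
The upper bound is attained by the inner products of $\ell$ with the first $\min\{m,K\}$ eigenvectors of $L$.
\end{theorem}

On a path, $R=K-1$ and $\lambda_k=\Theta(k^2/K^2)$ for $2\le k\le K$. Up to logarithmic factors, the best regret with $m$ anchors is therefore $C\sqrt T(\sqrt K+K/m)$, and about $\sqrt K$ anchors are necessary and sufficient to match full information. We do not know whether the index $c_0m$ can be replaced by $m+1$ for every $m$, or whether the rate in Corollary~\ref{cor:cube} is $\epsilon\sqrt{(K-m)T}$, up to logarithmic factors, for all $m<K$.

\appendix

\section{Proof of Thm.~\ref{thm:main}}

\subsection{From a score to a regret bound}

We describe a hard instance by a random loss vector $\ell$ and a random \emph{score} $\rho$. Each coordinate of $\rho$ gives a way to tilt the distribution of $\ell$. The instance is hard if the tilts change the mean losses, yet a single observation says little about $\rho$.

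\begin{lemma}\label{lem:stat}
Let $(\ell,\rho)$ be a random element of $\Lcal\times[-\Gamma,\Gamma]^K$ with $\E\rho=0$. Let $O$ be the set of arms with the smallest mean loss, and let $\delta$ be the smallest gap of an arm outside $O$ (with $\delta=\infty$ if there is none). Assume that
\[
\E\big\|\E[\rho\mid\ell(j),a(\ell)]\big\|^2\le1\qquad\text{for all }j\in O,
\]
and put $v_i=\max_{j,j'\in O}\E[\rho_i(\ell(j)-\ell(j'))]$. Then for $T\ge K\Gamma^2$,
\[
\Rcal_T(\Lcal,a)\ge\min\Big\{\frac{\norm v\sqrt T}{28},\ \frac{\delta T}{K\Gamma^2}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix a learner. It suffices to bound her expected regret on i.i.d.\ losses. Let $P_0$ be the law of her actions and observations when the losses are copies of $\ell$, and let $T_j$ be the expected number of pulls of arm $j$ under $P_0$. If $\sum_{j\notin O}T_j\ge T/(K\Gamma^2)$, we are done. Otherwise, set
\[
r_{ij}=\E[\rho_i\mid\ell(j),a(\ell)],\qquad J_i=\sum_jT_j\,\E r_{ij}^2.
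\]
Then $\sum_iJ_i\le T+K\Gamma^2\sum_{j\notin O}T_j\le2T$. Hence some $i$ satisfies $v_i^2\ge\norm v^2(J_i+T/K)/(3T)$.

Let $\theta=\frac14(J_i+T/K)^{-1/2}$, which is at most $1/(4\Gamma)$. Tilt the law of $(\ell,\rho)$ by the density $1\pm\theta\rho_i$, and let $P_\pm$ be the resulting laws of the game. The feedback from arm $j$ is tilted by $1\pm\theta r_{ij}$. The chain rule and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$ give $\mathrm{KL}(P_0\|P_\pm)\le\theta^2J_i\le\frac1{16}$. By Pinsker's inequality and the triangle inequality, $P_+$ and $P_-$ are within total variation distance $\frac12$.

Let $j,j'\in O$ attain $v_i$, and let $\mu_\pm(k)=\E\ell(k)\pm\theta\,\E[\rho_i\ell(k)]$ be the tilted means. For every arm $k$, the sum of its gaps in the two instances is at least
\[
\big(\mu_+(k)-\mu_+(j')\big)+\big(\mu_-(k)-\mu_-(j)\big)\ge\theta v_i.
\]
The two regrets therefore sum to at least $T\theta v_i/2$. One of them is at least $T\theta v_i/4\ge\norm v\sqrt T/(16\sqrt3)$.
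\end{proof}

As a first use, take $\ell=\half+\xi x$ and $\rho=\xi e_1$ for a random sign $\xi$. For every anchor map and every $T\ge K$, we get
\begin{equation}\label{eq:full}
\Rcal_T(\Lcal,a)\ge(\osc x)\sqrt T/28\qquad\text{whenever }\half\pm x\in\Lcal.
\end{equation}

\subsection{Two points with the same anchors}

The first lemma is the grid construction of \cite{Ko,Os}.

\begin{lemma}\label{lem:grid}
For every $w>0$ and all $n,k\ge1$, there are continuous piecewise linear functions $\tau_1,\dots,\tau_n:\reals^k\to[0,1]$, invariant under sign changes of the coordinates, with the following properties. The components of $\{\tau_b>0\}$, called the cells of $\tau_b$, are open boxes with sides at most $2w$. At each point, at most $k$ of the functions are smaller than $1$.
\end{lemma}

\begin{proof}
Take $\tau_b(x)=\min\{1,\frac{2n}w\min_i\operatorname{dist}(|x_i|,w(\mathbb Z+b/n))\}$. The $n$ shifted lattices are at least $w/n$ apart, so each coordinate $i$ makes $\tau_b(x)<1$ for at most one $b$.
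\end{proof}

In the next lemma, $Y\subset\reals^m$ is a closed cube centered at the origin, and $A$ is a continuous map from $X$ to the interior of $Y$. We write $z_b\in X_b$ for the part of $z\in X$ on block $b$.

\begin{lemma}\label{lem:pair}
Let $d\ge m$ and $\alpha\in\reals$. Let $f_b:Y\times\sphere^d\times X_b\to\reals$ and $\chi:Y\times\sphere^d\to\reals^{d-m}$ be continuous, and odd in the variable $\omega\in\sphere^d$. Let $\phi_b:Y\times X_b\to\reals$ be continuous. Then there are $(y,\omega)\in Y\times\sphere^d$ and $z,z'\in X$ such that:
\begin{enumerate}
\item $A(z)=A(z')=y$ and $\chi(y,\omega)=0$.
\item $f_b(y,\omega,z_b)\ge f_b(y,\omega,z_b')$ for every $b$.
\item For all but at most $m+d+1$ blocks $b$, either $\phi_b(y,z_b)\ge\alpha$, or
\begin{equation}\label{eq:cheap}
\max\phi_b(y,\cdot)\le\alpha
\quad\text{and}\quad
f_b(y,\omega,z_b)-f_b(y,\omega,z_b')=\osc f_b(y,\omega,\cdot).
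\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=Y\times\sphere^d\subset\reals^{m+d+1}$, and take $\tau_1,\dots,\tau_n$ from Lemma~\ref{lem:grid} with $w$ small. For each $b$, the reflection $(y,\omega)\mapsto(y,-\omega)$ groups the cells of $\tau_b$ which meet $Z$ into pairs $\{V,V'\}$ of distinct cells. For each pair, choose $(y_0,\omega_0)\in V\cap Z$ and two paths $\gamma_V,\gamma_{V'}:[0,1]\to X_b$ starting at $0$, as follows.
\begin{itemize}
\item If $\max\phi_b(y_0,\cdot)\ge\alpha$, the paths coincide and end at a maximizer of $\phi_b(y_0,\cdot)$.
\item Otherwise, the paths coincide until time $\frac12$, when they reach a maximizer of $f_b(y_0,\omega_0,\cdot)$. Then $\gamma_V$ stays there, while $\gamma_{V'}$ moves to a minimizer.
\end{itemize}
In both cases, $f_b(y_0,\omega_0,\gamma_V(t))\ge f_b(y_0,\omega_0,\gamma_{V'}(t))$ at \emph{every} time $t$, however irregular $f_b$ may be.

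Define $z_b(y,\omega)$ on each cell by evaluating that cell's path at time $\tau_b(y,\omega)$, and set $z_b=0$ outside the cells. This is a continuous map on $Z$. Let $z'_b(y,\omega)=z_b(y,-\omega)$. Passing from $V$ to $V'$ exchanges $z_b$ with $z_b'$ and changes the sign of $f_b$. So by uniform continuity, items 2 and 3 hold at every point of $Z$, up to additive errors which vanish uniformly as $w\to0$. The exceptions in item 3 are the blocks with $\tau_b(y,\omega)<1$.

Item 1 holds at any zero of the map
\[
\Xi(y,\omega)=\Big(y-\tfrac12\big(A(z)+A(z')\big),\ \ A(z)-A(z'),\ \ \chi(y,\omega)\Big).
\]
Its first $m$ coordinates are even in $\omega$, and its other $d$ coordinates are odd. Thus $\Xi$ is a section of a vector bundle of rank $m+d$ over the compact $(m+d)$-manifold $Y\times\reals P^d$. Join it linearly to the section $(y,\omega_1,\dots,\omega_d)$. No zero occurs over $\partial Y$ during this homotopy, since $A$ takes values in the interior of $Y$. The latter section has exactly one zero in $Y\times\reals P^d$, and this zero is transverse. By homotopy invariance of the intersection number modulo $2$, the section $\Xi$ has a zero.

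Finally, let $w\to0$ along a sequence on which $y,\omega,z,z'$ converge and the status of each block in item 3 is constant.
\end{proof}

\subsection{A score on one level set}

From now on, let $A(z)=a(\half+\sigma z)$, and choose $Y$ with $A(X)$ in its interior. For $j\in S$ put $\pi_j=\sigma_j^2/\norm\sigma^2$, so that every block has total weight $1/n$. Fix
\[
\Gamma=sN,\qquad\alpha=\tfrac1{64},\qquad\kappa=\tfrac1{256}.
\]
A subscript $j$ or $i$ refers to an arm, and a subscript $b$ to a block.

\begin{lemma}\label{lem:score}
If $n\ge36m$, there is a random element $(z,\rho)$ of $X\times[-\Gamma,\Gamma]^S$ such that $A(z)$ is constant and
\[
\E\rho=0,\qquad
\big\|\E[\rho\mid z_j]\big\|\le1\ \text{ a.s.\ for all }j\in S,\qquad
\sum_{i\in S}\pi_i\,\E[\rho_iz_i]\ge\kappa.
\]
\end{lemma}

\begin{proof}
Suppose that there is none.

\medskip\noindent\textbf{Step 1: an estimator on each level set.}
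Let $g$ consist of a vector $g_0\in\reals^S$ and continuous functions $g_j:[0,1]\to\reals^S$ for $j\in S$. Define
\[
\Psi(z;g)=\sum_{j\in S}\norm{g_j(z_j)}+\Gamma\Big\|\pi z-g_0-\sum_{j\in S}g_j(z_j)\Big\|_1 .
\]
Let $F=A^{-1}(y)$ be nonempty, and let $P$ range over the weakly compact set of laws on $F\times[-\Gamma,\Gamma]^S$. The expectation below is continuous and affine in $P$, and continuous and convex in $g$. So Sion's minimax theorem gives
\[
\inf_g\max_{z\in F}\Psi(z;g)=\max_P\inf_g\ \E_P\Big[\inner{\rho,\pi z}-\inner{\rho,g_0}+\sum_{j\in S}\big(\norm{g_j(z_j)}-\inner{\rho,g_j(z_j)}\big)\Big].
\]
By scaling $g$, the inner infimum is $-\infty$ unless $\E\rho=0$ and $\E\inner{\rho,g_j(z_j)}\le\E\norm{g_j(z_j)}$ for all $j$ and all continuous $g_j$. Continuous functions are dense in $L^1$, so the last condition means that $\norm{\E[\rho\mid z_j]}\le1$ almost surely. When these conditions hold, the infimum equals $\E\inner{\rho,\pi z}$, which is below $\kappa$ by assumption.

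Hence for each $y\in Y$ there is $g^y$ with $\Psi(\cdot\,;g^y)<\kappa$ on $A^{-1}(y)$. For an empty level set, any $g^y$ will do.

\medskip\noindent\textbf{Step 2: making the estimator continuous in $y$.}
The compact set $A(\{z\in X:\Psi(z;g^y)\ge\kappa\})$ misses $y$. So $g^y$ works for all level sets over some open ball around $y$. Cover $Y$ by finitely many such balls, and average the corresponding $g^y$ using a continuous semialgebraic partition of unity. Call the result $g(y)$, with components $g_0(y)$ and $g_j(y,\cdot)$. By convexity,
\begin{equation}\label{eq:cert}
\Psi(z;g(y))<\kappa\qquad\text{whenever }A(z)=y.
\end{equation}
The functions $g_j(y,x)$ are jointly continuous, and semialgebraic in $y$ for each fixed $x$. Put $h_j(y,x)=\pi_jxe_j-g_j(y,x)$. By Eq.~\eqref{eq:cert},
\begin{equation}\label{eq:relation}
\Big\|\sum_{j\in S}\big(h_j(y,z_j)-h_j(y,z'_j)\big)\Big\|_1<\frac{2\kappa}\Gamma=\frac1{128\,\Gamma}
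\qquad\text{whenever }A(z)=A(z')=y.
\end{equation}

\medskip\noindent\textbf{Step 3: selecting an arm in each block.}
Define
\[
\phi_b(y,z_b)=n\sum_{j\in S_b}\norm{g_j(y,z_j)},\qquad
\Delta_j(y)=\frac{g_j(y,1)-g_j(y,0)}{\pi_j},\qquad
\theta_j(y)=\norm{\Delta_j(y)}+\frac{\alpha}{ns\pi_j}.
\]
Apply Lemma~\ref{lem:grid} in $\reals^m$, with cells so small that every $\theta_j$ varies by at most $\alpha/2$ on the part of each cell within $Y$. In each cell of $\tau_b$ which meets $Y$, choose a point of $Y$ and an arm of $S_b$ which minimizes $\theta_j$ at that point. Let $j_b(y)$ be this arm throughout the cell, and let it be any arm of $S_b$ where $\tau_b(y)=0$.

Suppose that $\tau_b(y)>0$ and $\max\phi_b(y,\cdot)\le\alpha$. Since $0,\bone\in X_b$, we have $\sum_{j\in S_b}\pi_j\theta_j(y)\le3\alpha/n$. So $\min_{j\in S_b}\theta_j(y)\le3\alpha$, and the arm $j=j_b(y)$ has $\theta_j(y)\le4\alpha$. In particular,
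\begin{equation}\label{eq:selected}
\norm{\Delta_j(y)}\le4\alpha\qquad\text{and}\qquad\pi_j\ge\frac1{4ns}.
\end{equation}

Let $U_y$ be the $|S|\times n$ matrix with columns $\tau_b(y)e_{j_b(y)}$. Let $\bar\Delta_j(y)$ be the projection of $\Delta_j(y)$ onto the centered ball of radius $4\alpha$. Let $D_y$ be the $n\times n$ matrix whose row $b$ is $\tau_b(y)\bar\Delta_{j_b(y)}(y)^\top U_y$. The factors $\tau_b$ make both matrices continuous in $y$, and both are semialgebraic. Since $U_y$ has operator norm at most $1$, we have $\norm{D_y}_F^2\le16\alpha^2n=n/256$.

\medskip\noindent\textbf{Step 4: a sphere of test directions.}
Let $Q_y$ be the positive part of the symmetric matrix $D_y^\top D_y-\frac1{16}I$. It is continuous and semialgebraic in $y$, and its rank is at most $\nu=\lfloor n/16\rfloor$. Moreover, $Q_y\zeta=0$ implies $\norm{D_y\zeta}\le\norm\zeta/4$.

We express the condition $Q_y\zeta=0$ by few equations, using a semialgebraic dimension count \cite{BCR}. The set $\mathcal V=\bigcup_{y\in Y}\operatorname{range}Q_y$ has dimension at most $m+\nu$. For each nonzero $v\in\mathcal V$, the matrices $M\in\reals^{(m+\nu+1)\times n}$ with $Mv=0$ form a subspace of codimension $m+\nu+1$. The union of these subspaces thus has positive codimension. Fix $M$ outside it. Then $MQ_y\zeta=0$ implies $Q_y\zeta=0$.

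Let $d=2m+\nu+1$. Choose $v_1,\dots,v_n\in\reals^{d+1}$ so that any $d+1$ of them are linearly independent. By compactness, we can scale them so that for each $\omega\in\sphere^d$, at most $d$ of the numbers $|\inner{v_b,\omega}|$ are below $1$. Let $\zeta_b(\omega)$ be $\inner{v_b,\omega}$ clipped to $[-1,1]$. Then $\zeta:\sphere^d\to[-1,1]^n$ is continuous and odd.

\medskip\noindent\textbf{Step 5: the contradiction.}
Apply Lemma~\ref{lem:pair} with the functions $\phi_b$ and
\[
\chi(y,\omega)=MQ_y\zeta(\omega),\qquad
f_b(y,\omega,z_b)=\sum_{j\in S_b}\inner{U_y\zeta(\omega),h_j(y,z_j)}.
\]
We obtain $y,\omega,z,z'$. Write $\zeta=\zeta(\omega)$ and $u=U_y\zeta$, and note that $\norm u_\infty\le1$. Discard the following blocks:
\begin{itemize}
\item the at most $m+d+1$ exceptions in Lemma~\ref{lem:pair};
\item those with $\phi_b(y,z_b)\ge\alpha$, at most $n\kappa/\alpha=n/4$ by Eq.~\eqref{eq:cert};
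\item those with $\tau_b(y)<1$ or $|\zeta_b|<1$, at most $m+d$;
\item those with $|(D_y\zeta)_b|>\frac12$, at most $n/4$ because $\norm{D_y\zeta}^2\le n/16$.
\end{itemize}
The number of remaining blocks is at least
\[
\frac n2-(2m+2d+1)=\frac n2-(6m+3)-2\nu\ge\frac n2-9m-\frac n8\ge\frac n8.
\]

Consider a remaining block $b$, and let $j=j_b(y)$. Both Eq.~\eqref{eq:cheap} and Eq.~\eqref{eq:selected} hold. Thus $\bar\Delta_j(y)=\Delta_j(y)$, and
\[
\big|\inner{u,h_j(y,1)-h_j(y,0)}\big|=\pi_j\big|\zeta_b-(D_y\zeta)_b\big|\ge\frac1{8ns}.
\]
So for some $k\in\{0,\dots,N-1\}$, the function $\inner{u,h_j(y,\cdot)}$ changes by at least $1/(8n\Gamma)$ between $k/N$ and $(k+1)/N$. Both $\frac kN\bone$ and $\frac kN\bone+\frac1Ne_j$ belong to $X_b$, so $\osc f_b(y,\omega,\cdot)\ge1/(8n\Gamma)$.

By item 2 of Lemma~\ref{lem:pair}, the discarded blocks contribute nonnegatively to the sum below. Therefore
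\[
\Big\langle u,\sum_{j\in S}\big(h_j(y,z_j)-h_j(y,z_j')\big)\Big\rangle
=\sum_{b=1}^n\big(f_b(y,\omega,z_b)-f_b(y,\omega,z_b')\big)\ge\frac1{64\,\Gamma}.
\]
Since $\norm u_\infty\le1$, this contradicts Eq.~\eqref{eq:relation}.
\end{proof}

\subsection{Completing the proof}

Take $(z,\rho)$ from Lemma~\ref{lem:score}, extend $\rho$ by zero outside $S$, and toss an independent fair coin. On heads, use the loss $\ell=\half+\sigma z$ and the score $\rho$. On tails, use the loss $\ell=\half-\sigma\,\E z$ and the score $0$. Both loss vectors lie in $\Lcal$, since $X$ is convex, and every arm has mean loss $\frac12$.

The anchors are determined by the coin. So the feedback from arm $j$ is a function of the coin and $z_j$, and the assumption of Lemma~\ref{lem:stat} follows from Jensen's inequality. Comparing an arm $i\in S$ with an arm outside $S$ gives $v_i\ge\frac12\sigma_i|\E[\rho_iz_i]|$. Hence
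\[
\norm v^2\ge\frac{\norm\sigma^2}4\sum_{i\in S}\pi_i\big(\E[\rho_iz_i]\big)^2\ge\frac{\kappa^2\norm\sigma^2}4.
\]
Lemma~\ref{lem:stat} now gives regret at least $\norm\sigma\sqrt T/(28\cdot512)\ge2^{-14}\norm\sigma\sqrt T$. \qed

\section{Proof of Corollary~\ref{cor:box}}

The term $\epsilon(1)$ follows from Eq.~\eqref{eq:full} with $x=\epsilon(1)e_1$. For the other term, we may assume $K>n:=36m$. Deal the arms $2,\dots,K$ cyclically into $n$ blocks. On each block, the sum of $\epsilon(i)^2$ is at least
\[
\epsilon(n+1)^2+\epsilon(2n+1)^2+\dots\ \ge\ \frac1n\sum_{i>n}\epsilon(i)^2.
\]
Obtain $\sigma$ by scaling $\epsilon$ down on each block, until its squared norm there equals the right-hand side. Then apply Thm.~\ref{thm:main} with $N=1$ and $s\le K$. \qed

\section{Proof of Thm.~\ref{thm:upper}}

Run mirror descent on the simplex, starting from the uniform distribution $p_1$, with the regularizer $\frac1\eta\sum_ip(i)\log p(i)-4r\sum_i\log p(i)$. Let $D$ be its Bregman divergence. Draw $I_t\sim p_t$, and use the estimate
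\[
\hat\ell_t=q_t-(\min q_t)\bone+\frac{\ell_t(I_t)-q_t(I_t)}{p_t(I_t)}\,e_{I_t}.
\]
It is unbiased up to a multiple of $\bone$. It also satisfies $|p_t(i)\hat\ell_t(i)|\le2r$ and $\E\sum_ip_t(i)\hat\ell_t(i)^2\le2(r^2+B^2)$. For any positive $u$ in the simplex, the usual mirror descent inequality reads
\[
\sum_t\inner{\hat\ell_t,p_t-u}\le D(u,p_1)+\sum_t\Big(\inner{\hat\ell_t,p_t-p_{t+1}}-D(p_{t+1},p_t)\Big).
\]
With $p=p_t(i)$ and $x=p_{t+1}(i)/p$, coordinate $i$ contributes
\[
p\,\hat\ell_t(i)(1-x)-\frac p\eta(x\log x-x+1)-4r(x-1-\log x)
\]
to term $t$. This expression is decreasing for $x\ge2$. For $x\le2$ we have $x\log x-x+1\ge(x-1)^2/4$. The contribution is therefore always at most $\eta p\,\hat\ell_t(i)^2$.

Take $u=(1-\frac1T)e_i+\frac1Tp_1$, where $i$ is the best arm. Then $D(u,p_1)\le\frac{\log K}\eta+4rK\log T$. Replacing $u$ by $e_i$ costs at most $3r$ in total, because $\osc\ell_t\le3r$. The regret is thus at most
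\[
\frac{\log K}\eta+2\eta T(r^2+B^2)+4rK\log T+3r,
\]
and it remains to optimize $\eta$. \qed

\section{Proofs of Thms.~\ref{thm:one} and~\ref{thm:min}}

We first check that blocks of small energy fit inside $\Lcal_C$.

\begin{lemma}\label{lem:energy}
Let $\psi_1,\dots,\psi_n$ be nonnegative vectors with disjoint nonempty supports $S_b$, none of which contains all the arms. Let $\sigma=\sum_b\psi_b$ and $N=K$. Then $\Ecal(\sigma z)\le8\sum_b\Ecal(\psi_b)$ for all $z\in X$. If $\sum_b\Ecal(\psi_b)\le C^2/8$, then $\half\pm\sigma z\in\Lcal_C$.
\end{lemma}

\begin{proof}
As $\psi_b$ vanishes somewhere, $\norm{\psi_b}_\infty^2\le R\,\Ecal(\psi_b)\le K\Ecal(\psi_b)$. Also $\Ecal(e_j)\le K$, so $\Ecal(\psi_b(j)e_j/K)\le\Ecal(\psi_b)$. Since $\sqrt{\Ecal}$ is a seminorm, $\Ecal(\psi_bz)\le4\Ecal(\psi_b)$ at the points which generate $X_b$, and hence on all of $X_b$. Each edge meets at most two blocks, so $\Ecal(\sigma z)\le2\sum_b\Ecal(\psi_bz)$. Under the last assumption, we also have $\norm\sigma_\infty^2\le RC^2/8\le\frac14$.
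\end{proof}

When the anchor can be held fixed over a whole block, there is an explicit score.

\begin{lemma}\label{lem:free}
Let $N=K$. There is a finitely supported random element $(z,\rho)$ of $X_1\times[-K^2,K^2]^{S_1}$ with $\E\rho=0$, $\norm{\E[\rho\mid z_j]}\le1$ and $\E[\rho_iz_j]=\frac14\bone_{\{i=j\}}$ for all $i,j\in S_1$.
\end{lemma}

\begin{proof}
With probability $\frac12$, let $\rho=0$ and let $z$ be uniform on $\{0,\bone\}$. Otherwise, draw $i\in S_1$, $k\in\{0,\dots,K-1\}$ and $\beta\in\{0,1\}$ independently and uniformly, and set
\[
z=(k\bone+\beta e_i)/K,\qquad\rho=(2\beta-1)K|S_1|\,e_i.
\]
For any function $f$, we have $\E[\rho_if(z_j)]=0$ when $j\ne i$. When $j=i$, the sum over $k$ telescopes to $\frac14(f(1)-f(0))$. All the claims follow, since $z_j$ takes each of the values $0$ and $1$ with probability at least $\frac14$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:one}]
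Let $\varphi$ be an eigenvector for $\lambda_2$. Its positive part satisfies $\Ecal(\varphi_+)\le\varphi_+^\top L\varphi=\lambda_2\norm{\varphi_+}^2$, as one checks edge by edge. Its negative part obeys the same bound. Rescale the two parts to vectors $\psi_1,\psi_2$ of squared norm $C^2/(64\lambda_2)$. By Lemma~\ref{lem:energy}, $\half\pm\sigma z\in\Lcal_C$ and $\Ecal(\sigma z)\le C^2/4$ for all $z\in X_1\times X_2$.

We claim that some level set of $A(z)=a(\half+\sigma z)$ projects onto all of $X_1$ or onto all of $X_2$. For $x\in X_1$, the set $A(x,X_2)$ is a compact interval. If these intervals have a common point, its level set projects onto $X_1$. Otherwise, two of them, say $A(x,X_2)$ and $A(x',X_2)$, lie on opposite sides of some number $y$. For each point of $X_2$, the intermediate value theorem on the segment from $x$ to $x'$ then yields the value $y$. This proves the claim. By symmetry, assume that a level set projects onto $X_1$.

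If $S_1=\{i\}$, then $\lambda_2\ge\Ecal(e_i)\ge1/R$. Let $x$ attain the maximum in the definition of $R$, shifted to have minimum $0$. Then Eq.~\eqref{eq:full}, applied to $Cx/2$, gives regret at least $cC\sqrt{RT}\ge cC\sqrt{T/\lambda_2}$.

Now let $|S_1|\ge2$. Draw the part of $z$ on $S_1$, together with $\rho$, from Lemma~\ref{lem:free}. Complete $z$ on $S_2$ so that it lies in the level set, and extend $\rho$ by zero. Toss a fair coin. On heads, use the loss $\half+\sigma z$ with score $\rho$. On tails, use the score $0$ and the loss
\[
\half-\sigma\,\E z+\frac CK\bone_{S_2}.
\]
The last summand has energy at most $C^2/4$, and hence height at most $C\sqrt R/2\le\frac12$. So this loss vector lies in $\Lcal_C$.

We apply Lemma~\ref{lem:stat}. Here $O$ is the complement of $S_2$, $\delta=C/(2K)$ and $\Gamma=K^2$. The feedback from an arm $j\in O$ is a function of the coin and $z_j$, so the assumption of the lemma holds. Comparing $i\in S_1$ with another arm of $S_1$ gives $v_i\ge\psi_1(i)/8$. The regret is therefore at least
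\[
\min\Big\{\frac{C\sqrt{T/\lambda_2}}{28\cdot64},\ \frac{CT}{2K^6}\Big\}.
\]
The lower bound follows, since $T\ge K^{14}$ and $\lambda_2\ge K^{-2}$.

For the upper bound, let $\bar\ell$ be the mean of the entries of $\ell$. A median $a$ minimizes the mean absolute deviation, so
\[
|a-\bar\ell|\le\tfrac1K\norm{\ell-a\bone}_1\le\tfrac1K\norm{\ell-\bar\ell\bone}_1\le\norm{\ell-\bar\ell\bone}/\sqrt K.
\]
Thus $\norm{\ell-a\bone}^2\le2\norm{\ell-\bar\ell\bone}^2\le2\Ecal(\ell)/\lambda_2$. Apply Thm.~\ref{thm:upper} with $q=a\bone$ and $r=B=C\sqrt{2/\lambda_2}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:min}]
After subtracting the anchor, the losses lie in $[0,C\sqrt R]$. The upper bound then follows from the $\Ocal(\sqrt{KT})$ bound of \cite{AB} for losses in $[0,1]$.

For the lower bound, take $x$ with energy $C^2$, minimum $0$ and maximum $C\sqrt R$. Replacing $x$ by $C\sqrt R\,\bone-x$ if necessary, we have $\norm x^2\ge KC^2R/4$. Apply Lemma~\ref{lem:energy} with the single vector $\sigma=x/\sqrt8$. Since $\sigma$ vanishes somewhere, the smallest entry of $\half+\sigma z$ is $\frac12$ for every $z\in X_1$. Take $(z,\rho)$ from Lemma~\ref{lem:free}. With equal probabilities, use the loss $\half+\sigma z$ with score $\rho$, or the loss $\half-\sigma\,\E z$ with score $0$. Lemma~\ref{lem:stat} applies with $\delta=\infty$, $\Gamma=K^2$ and $v_i\ge\sigma_i/8$.
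\end{proof}

\section{Proof of Thm.~\ref{thm:many}}

We need many disjointly supported vectors of small energy. Statements of this kind underlie the higher-order Cheeger inequalities of \cite{LOT,LRTV}. We include a proof for the unnormalized Laplacian. It follows the Gaussian rounding and variance computation of \cite{LRTV}, with a continuous rounding rule.

\begin{lemma}\label{lem:local}
There is a universal integer $c_1$ with the following property. If $n\ge2$ and $k=c_1n\le K$, then there are $n$ nonzero nonnegative vectors $\psi_b$ with disjoint supports and $\Ecal(\psi_b)\le c'\lambda_k(\log n)\norm{\psi_b}^2$.
\end{lemma}

\begin{proof}
Let $F_i\in\reals^k$ list the values of the first $k$ orthonormal eigenvectors at node $i$. Then
\[
\sum_i\norm{F_i}^2=\sum_{i,j}\inner{F_i,F_j}^2=k,\qquad
\sum_{\text{edges }ij}\norm{F_i-F_j}^2\le k\lambda_k.
\]
Let $p=2n$, and let $W$ be a $p\times k$ standard Gaussian matrix. For $b=1,\dots,p$, define
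\[
\Phi_b(w)=\Big(|w_b|-\max_{b'\ne b}|w_{b'}|\Big)_+,\qquad\psi_b(i)=\Phi_b(WF_i).
\]
These vectors have disjoint supports.

Let $G$ be the gap between the two largest of $p$ independent absolute standard Gaussians, and let $H$ be the second largest. Given $H$, the density of $G$ is proportional to $e^{-Hx-x^2/2}$ on $x>0$. So $\E[G^q\mid H]=\Theta((1+H)^{-q})$ for $q=2,4$. We have $\E H\le\sqrt{2\log(2p)}$, and $\mathbb P(H<\sqrt{\log p})=\Ocal(1/p)$ by a binomial tail bound. Hence $\mu:=\E G^2=\Theta(1/\log p)$ and $\E G^4=\Ocal(\mu^2)$.

By symmetry, $\E\norm{\psi_b}^2=k\mu/p$. The function $\Phi_b^2$ is even, so its Hermite expansion has no linear term. Its values at two standard Gaussian vectors with correlation $\varrho$ thus have covariance at most $\varrho^2\,\E G^4/p$. By homogeneity,
\[
\operatorname{Var}\norm{\psi_b}^2\le\frac{\E G^4}p\sum_{i,j}\inner{F_i,F_j}^2=\Ocal(k\mu^2/p).
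\]
If $c_1$ is large enough, Chebyshev's inequality gives $\norm{\psi_b}^2\ge k\mu/(2p)$ with probability at least $\frac34$.

Next, fix $x\ne0$ and a direction $v=\beta x/\norm x+v_\perp$ with $v_\perp\perp x$. Almost surely, the derivative of $\Phi_b(Wx)$ along $v$ vanishes unless coordinate $b$ of $Wx$ has the largest modulus. In that case it equals
\[
\beta\,\Phi_b(Wx/\norm x)\pm(Wv_\perp)_b\pm(Wv_\perp)_{b'},
\]
where the runner-up $b'$ and the signs depend only on $Wx$. Since $Wv_\perp$ is independent of $Wx$, the derivative has second moment $(\beta^2\mu+2\norm{v_\perp}^2)/p=\Ocal(\norm v^2/p)$.

The segment from $F_i$ to $F_j$ avoids $0$, because the first eigenvector is constant. Integrating along it and summing over the edges gives $\E\,\Ecal(\psi_b)=\Ocal(k\lambda_k/p)$. By Markov's inequality, $\Ecal(\psi_b)$ is at most four times its mean with probability at least $\frac34$.

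Each $b$ thus satisfies both estimates with probability at least $\frac12$. So for some $W$, at least $n$ indices satisfy both, and each of them has $\Ecal(\psi_b)/\norm{\psi_b}^2=\Ocal(\lambda_k/\mu)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:many}]
The lower bound $cC\sqrt{RT}$ follows from Eq.~\eqref{eq:full}, as in the proof of Thm.~\ref{thm:one}. Let $c_0=37c_1$. If $c_0m>K$, the lower bound is complete. Otherwise, Lemma~\ref{lem:local} gives $37m$ vectors with $\Ecal(\psi_b)\le\Lambda\norm{\psi_b}^2$, where $\Lambda=c'\lambda_{c_0m}\log(2m)$. Keep $n=36m$ of them, so that some arm is left uncovered, and scale each to squared norm $C^2/(8n\Lambda)$. By Lemma~\ref{lem:energy}, Thm.~\ref{thm:main} applies with $N=K$, $s\le K$ and $\norm\sigma^2=C^2/(8\Lambda)$. This gives the remaining term.

For the upper bound, let $q$ be the projection of $\ell$ onto the first $\min\{m,K\}$ eigenvectors. Both $q$ and $\ell-q$ have energy at most $C^2$, and $\ell-q$ has mean zero. So $\osc q$ and $\norm{\ell-q}_\infty$ are at most $C\sqrt R$. Also $\norm{\ell-q}^2\le C^2/\lambda_{m+1}$, and Thm.~\ref{thm:upper} completes the proof.
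\end{proof}

\end{document}
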